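# Doubly robust identification of treatment effects without observing the confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational studies rarely record every confounder. Data from multiple environments can identify a treatment effect when the treatment or the outcome is invariant, but the existing guarantee requires all parents of the invariant node to be observed, which excludes hidden confounding. We show that no parent needs to be observed when the hidden strata of the population fluctuate independently across environments and each can be arbitrarily small. The average treatment effect is then given by an explicit integral of between-environment covariances. The formula allows any causal graph, heterogeneous effects and infinitely many strata, and it uses no instrument or proxy. It is *doubly robust*: each stratum needs an invariant treatment or an invariant outcome, and if both invariances fail, the bias is of the order of the product of the two violations. We also determine the minimax exponent for estimating the effect, and show that two environments suffice for a weighted effect.

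## 1 Introduction

Many treatment effects in medicine and the social sciences must be estimated from observational records, where the reasons for treatment are only partly measured. Such records are often available from many hospitals, schools or regions. It is natural to ask whether the differences between these environments can make up for the missing variables.

De Bartolomeis et al. (2025) give a partial answer. Their method, RAMEN, identifies the average treatment effect (ATE) without knowledge of the graph. It requires that the treatment $T$ or the outcome $Y$ have an invariant conditional mean given its parents, and that those parents be observed. A hidden variable $U$ may therefore be a parent of $T$ or of $Y$, but not of both. This leaves out the basic confounded graph
$$T\leftarrow U\rightarrow Y,\qquad T\rightarrow Y .$$
Here no observed adjustment set is valid. Moreover, once the distribution of $U$ shifts, neither observed conditional mean is invariant in general.

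In this work, we show that the invariance of either node given $U$ still leaves an observable trace. It determines how the size of one treatment arm covaries, across environments, with the outcomes in the other arm. Under independent shifts, this covariance reveals the missing counterfactual outcomes. Our contributions are as follows.

- We identify the ATE in closed form under hidden confounding, assuming invariance of either node in each hidden stratum. We also identify the best prediction of each environment's own ATE that an analyst could make with full knowledge of the model (Theorem 1).
- We prove that the identification error is bounded by the product of the two invariance violations, and that this order cannot be improved (Theorem 2).
- We show that the minimax error from $K$ large environments is $K^{-1/\max(\alpha,2)+o(1)}$, where $\alpha$ is an observable index of heterogeneity (Theorem 3). With a finely graded covariate, two environments give a root-$n$ estimator of a weighted effect (Theorem 4).

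## 2 Related work

Invariance was introduced for causal prediction by Peters et al. (2016) and applied to covariate adjustment by Shi et al. (2021). The idea of requiring invariance of *either* the treatment *or* the outcome is due to De Bartolomeis et al. (2025). Both adjustment methods need a valid observed adjustment set. Karlsson and Krijthe (2023, 2025) use dependence between the observed treatment and outcome mechanisms across environments to *detect* hidden confounding. We use a covariance of this kind to remove it.

Other methods allow hidden confounding in exchange for different structure. Rothenhäusler et al. (2019) and Kivva et al. (2025) work with linear models. Schur et al. (2026) assume a linear invariant effect and a confounding term determined by observed regression contrasts. Proximal methods need proxies that satisfy completeness conditions (Miao et al., 2018). We impose none of these conditions, and our environments need not be valid instruments.

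Our model of heterogeneity is borrowed. Independent random reweighting underlies the random distribution shift model (Jeong and Rothenhäusler, 2022; Jin et al., 2024), latent Dirichlet allocation (Blei et al., 2003) and the hierarchical Dirichlet process (Teh et al., 2006). With finitely many strata and *both* mechanisms fixed, it is an admixture or independent component model. Identifiability of such models is well studied (Eriksson and Koivunen, 2004; Do et al., 2025) and has been used for linear causal effects (Hoyer et al., 2008). In our setting, the strata may be infinite in number, their size distributions are unknown, and one mechanism may vary, so there are no fixed components to recover.

Finally, our formula is close in spirit to the empirical Bayes estimation of unobserved sums (Robbins, 1988). We remove unknown environment sizes by the argument of Kotlarski (1967), using analyticity as in Evdokimov and White (2012). Our lower bound uses moment matching (Lepski et al., 1999).

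## 3 Problem setting

We observe $Z=(X,T,Y)$, with $T\in\{0,1\}$ and $Y\in[0,1]$. The covariates $X$ may be absent, or may include mediators and colliders. A pre-treatment variable $U$, which is not observed, takes countably many values $j$ that we call *strata*. Appendix A.2 also treats continuous $U$.

In environment $e$, stratum $j$ has size $W_j^e\ge0$. The total size is $N^e=\sum_jW_j^e>0$, and $P^e(U=j)=W_j^e/N^e$. We write $P_Z^e$ for the distribution of $Z$ and set
$$\Lambda_j^e=W_j^e\,P^e(Z\in\cdot\mid U=j),\qquad \Lambda^e=\sum_j\Lambda_j^e=N^eP_Z^e .$$
The treatment and outcome mechanisms are
$$\pi_j^e=P^e(T=1\mid U=j),\qquad \mu_{tj}^e=\mathbb E_{P^e}[Y\mid T=t,U=j].$$
Environments are i.i.d. The symbols $\mathbb P$, $\mathbb E$ and $\operatorname{Cov}$ refer to the draw of the environment, whose superscript we often omit. We assume $\mathbb EN^2<\infty$.

**Assumption 1 (Latent adjustment set).** For some $\eta\in(0,1/2)$ and all $e,j,t$,
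$$\mathbb E_{P^e}[Y^{\mathrm{do}(T=t)}\mid U=j]=\mu_{tj}^e,\qquad \eta\le\pi_j^e\le1-\eta .$$

In a structural causal model, the first condition holds whenever $U$ collects the parents of $T$, observed or not.

### 3.1 Treatment effect identification

Our targets are the ATE in environment $e$ and the ATE in the pooled population:
$$\theta^e=\mathbb E_{P^e}\big[Y^{\mathrm{do}(T=1)}-Y^{\mathrm{do}(T=0)}\big],\qquad \theta=\frac{\mathbb E[N^e\theta^e]}{\mathbb EN^e}.$$
An observable law *identifies* a quantity if any two models that satisfy our assumptions and induce that law agree on it. The two models may have different graphs and different strata.

**Assumption 2 (Invariant node).** For each stratum $j$, at least one of the following holds:

- (a) $\pi_j^e$ does not depend on $e$;
- (b) $\mu_{0j}^e$ and $\mu_{1j}^e$ do not depend on $e$.

This is the invariance assumption of RAMEN without the requirement that the conditioning variables be observed. The invariant node is unknown and may differ between strata.

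**Assumption 3 (Independent shifts).** The random measures $\Lambda_1^e,\Lambda_2^e,\dots$ are independent.

For example, all structural equations may be shared while the strata are reweighted by independent factors with arbitrary unknown distributions. Gamma factors with a common scale give Dirichlet proportions. The non-invariant mechanism of a stratum may also vary, and may depend on that stratum's size. Assumption 3 is the price of leaving the parents unobserved, and RAMEN does not need it. It places no restriction on covariates that we omit from $Z$.

## 4 Methodology

We first construct an estimand that involves only $T$, $Y$ and the environment sizes. We then give its identification guarantees and turn to estimation.

### 4.1 Recovering the missing outcomes

For each arm $t$, an environment has three observable totals:
$$A_t=N^eP^e(T=t),\qquad B_t=N^eP^e(T\ne t),\qquad C_t=N^e\,\mathbb E_{P^e}[Y\mathbf 1\{T=t\}].$$
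What is missing is $M_t$, the total outcome that the units in the other arm would have had under treatment $t$.

Within a stratum, the corresponding totals satisfy $bc=am$, because there is no confounding. If either node is invariant, their expectations satisfy the same relation. Hence $\operatorname{Cov}(b,c)=\operatorname{Cov}(a,m)$. Covariances add over independent strata, so
$$\operatorname{Cov}(B_t,C_t)=\operatorname{Cov}(A_t,M_t).$$
The left side is observable. The right side is the rate at which the mean of $M_t$ falls when environments are reweighted by $e^{-sA_t}$. This reweighting preserves our assumptions, so we can integrate over $s$.

Accordingly, define
$$\mathbb E_{t,s}[\,\cdot\,]=\frac{\mathbb E[\,\cdot\;e^{-sA_t}]}{\mathbb E[e^{-sA_t}]},\qquad \Gamma_t(s)=\mathbb E_{t,s}[B_tC_t]-\mathbb E_{t,s}[B_t]\,\mathbb E_{t,s}[C_t].$$
Our estimand is
$$\boxed{\;\theta^{\mathrm{cov}}=\frac1{\mathbb EN}\Big(\mathbb E[C_1-C_0]+\int_0^\infty\big(\Gamma_1(s)-\Gamma_0(s)\big)\,ds\Big)\;}$$
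where the integral is the limit of the integrals over $[0,S]$.

### 4.2 Doubly robust identification guarantees

A part of the population that is present unchanged in every environment contributes nothing to a covariance. The next condition excludes such a part.

**Assumption 4 (Heterogeneity).** $\mathbb P(N^e<\delta)>0$ for every $\delta>0$.

Under Assumption 3, this is equivalent to each $W_j$ taking arbitrarily small values. Gamma, log-normal and Poisson sizes all qualify, whatever their parameters.

**Theorem 1 (Doubly robust identification under hidden confounding).** *Suppose Assumptions 1–4 hold.*

1. *We have $\theta=\theta^{\mathrm{cov}}$.*
2. *The law of $\Lambda^e$ identifies $\mathbb E[\theta^e\mid\Lambda^e]$.*
3. *Suppose some observed covariate $H\in\{1,2,3\}$ is a function of $U$, and each of its values has positive probability in almost every environment. Then sizes need not be observed: the law of $P_Z^e$ alone identifies $\theta$ and $\mathbb E[\theta^e\mid P_Z^e]$.*

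In part 3, $H$ can be a baseline variable such as an age band, counted as a component of $U$. It need not be informative about the confounders.

The function $\mathbb E[\theta^e\mid P_Z^e]$ is the best mean-square prediction of $\theta^e$ from $P_Z^e$, even for an analyst who knows the graph, the mechanisms and the distribution of the shifts. This gives the following consequence.

**Corollary 1 (The graph is not needed).** *In the setting of part 3, suppose that $\theta^e$ is almost surely a function of $P_Z^e$ in the true model. Then $\theta^e$ is identified in almost every environment, without knowledge of that function.*

The premise holds whenever the true graph admits an observed adjustment set, a front-door formula or any other identifying formula.

Without Assumption 4, our proof still gives bounds. For every $S\ge0$,
$$0\le\mathbb EM_t-\int_0^S\Gamma_t(s)\,ds\le\mathbb E_{t,S}[B_t].\tag{1}$$
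At $S=0$ these are the bounds of Manski (1990). Under Assumption 4 their width tends to zero as $S\to\infty$. We measure the speed by the observable index
$$\alpha^*=\max_t\,\sup_{s>0}\;s\,\mathbb E_{t,s}[A_t].$$
It is unchanged when all sizes are multiplied by a constant, and $\alpha^*<\infty$ implies Assumption 4. For Gamma sizes and fixed propensities, $\alpha^*$ is the sum of the shape parameters.

Doubly robust estimators are valued because their bias is a product of two errors (Chernozhukov et al., 2018). The same is true here at the level of identification. Write $\operatorname{osc}$ for the length of the essential range of a quantity across environments.

**Theorem 2 (Product bias).** *Suppose Assumptions 1 and 3 hold and $\alpha^*\le\alpha<\infty$. Then*
$$|\theta^{\mathrm{cov}}-\theta|\le\frac{\alpha}{\eta^2}\,\sup_{j,t}\;\operatorname{osc}(\pi_j)\operatorname{osc}(\mu_{tj}).$$
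*Conversely, let $\alpha>0$, $0<\varepsilon_T\le1-2\eta$ and $0<\varepsilon_Y\le1$. There are two such models, with all $\operatorname{osc}(\pi_j)\le\varepsilon_T$ and all $\operatorname{osc}(\mu_{tj})\le\varepsilon_Y$, that have the same law of $\Lambda^e$ and values of $\theta$ at least $\frac{\alpha}{4(\alpha+1)}\varepsilon_T\varepsilon_Y$ apart.*

In particular, Assumption 2 cannot be dropped. Appendix A.1 shows the same for Assumptions 3 and 4.

### 4.3 Estimating the effect

**Many environments.** Normalize $\mathbb EN=1$. In each of $K\ge2$ environments, we observe a Poisson$(nN^e)$ number of i.i.d. draws from $P_Z^e$. The mean sample size $n\ge1$ is known. Let $\mathcal M$ be the class of models that satisfy Assumptions 1–3 with a given $\eta$, and have $\alpha^*\le\alpha$ and $\mathbb EN^4\le\kappa$.

Fix an arm $t$. In one environment, let $\nu$ and $\nu'$ count the units inside and outside that arm, and let $y$ be the sum of the outcomes inside it. For $k,l\in\{0,1\}$ and $0\le s\le n$, set
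$$\xi_{kl}(s)=(\nu'/n)^k\,(y/n)^l\,(1-s/n)^{\nu-l},$$
with $\xi_{kl}=0$ if $\nu<l$. Let $\hat L_{kl}(s)$ be its average over environments. We estimate $\mathbb EC_t$ by $\hat C_t=\hat L_{01}(0)$, and $\Gamma_t$ by
$$\hat\Gamma_t=\hat L_{11}/\hat L_{00}-\hat L_{10}\hat L_{01}/\hat L_{00}^2 .$$
We set $\hat\Gamma_t=0$ if $\hat L_{00}=0$, and clip it to $[-h(1+s)^{-2},\,h(1+s)^{-2}]$, with the constant $h=h(\alpha,\eta,\kappa)$ from Appendix B.1. With $\gamma=\max(\alpha,2)$, the estimator is
$$\hat\theta=\hat C_1-\hat C_0+\int_0^{\min(n,K^{1/\gamma})}\big(\hat\Gamma_1(s)-\hat\Gamma_0(s)\big)\,ds .$$
It needs no subset search and no regression on covariates.

**Theorem 3 (Minimax exponent).** *Up to a constant depending on $(\alpha,\eta,\kappa)$,*
$$\sup_{\mathcal M}\mathbb E|\hat\theta-\theta|\lesssim K^{-1/\gamma}(\log K)^{\mathbf 1\{\alpha=2\}}+n^{-1}.$$
*Suppose $\kappa>\kappa_\alpha:=(\alpha+1)(\alpha+2)(\alpha+3)/\alpha^3$. Then every estimator has worst-case risk $\gtrsim K^{-1/2}$, even if it observes $\Lambda^1,\dots,\Lambda^K$ exactly. Its worst-case risk is also $\gtrsim_\beta K^{-1/\beta}$ for every $0<\beta<\alpha$. Hence, for $n\ge K^{1/\gamma}$, the minimax risk is $K^{-1/\gamma+o(1)}$.*

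**Two environments.** Many covariate cells can take the place of many environments. Let an observed function $H$ of $U$ take $G$ values, and draw $n$ units from each of two environments. Sizes are not observed. Put $\sigma_i=1$ for units from the first environment and $\sigma_i=-1$ for the others. Define
$$\hat\tau=\frac{\sum_{i,k}\sigma_i\sigma_k\,\mathbf 1\{H_i=H_k\}\,T_i(1-T_k)\,(Y_i-Y_k)}{\sum_{i,k}\sigma_i\sigma_k\,\mathbf 1\{H_i=H_k\}\,T_i(1-T_k)} .$$
This is a matching estimator in which pairs from different environments count negatively. The subtraction cancels, on average, the pairs whose members lie in different hidden strata.

**Theorem 4 (Two environments).** *Consider a sequence of models satisfying Assumptions 1–3 in which the stratum effects $\tau_j=\mu_{1j}^e-\mu_{0j}^e$ do not depend on $e$. Let $S_g$ be the size of cell $g$, and let $\omega_j=\operatorname{Cov}\big(W_j\pi_j,\,W_j(1-\pi_j)\big)$. Suppose $\mathbb EN=G$, $\max_g\mathbb ES_g^4=O(1)$ and $|\sum_j\omega_j|\gtrsim G$. If $G\to\infty$ and $\sqrt G/n\to0$, then*
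$$\hat\tau=\frac{\sum_j\omega_j\tau_j}{\sum_j\omega_j}+O_P\Big(\frac1{\sqrt G}+\frac{\sqrt G}{n}\Big).$$

The error is $O_P(n^{-1/2})$ when $G\asymp n$, and Assumption 4 is not needed. The target equals the ATE when the effect is constant. Under treatment invariance, the weights $\omega_j=\pi_j(1-\pi_j)\operatorname{Var}W_j$ are nonnegative. Under outcome invariance alone, they can have either sign.

## 5 Examples

**A confounded null effect.** Take two strata with independent standard exponential sizes and propensities $1/4$ and $3/4$. Let $Y=\mathbf 1\{U=2\}$, so that treatment has no effect. The naive contrast is positive in every environment, and neither observed conditional mean is invariant. Here
$$\Gamma_1(s)=\frac{3/16}{(1+3s/4)^2},\qquad\Gamma_0(s)=\frac{3/16}{(1+s/4)^2}.$$
These integrate to $1/4$ and $3/4$. Since $\mathbb E[C_1-C_0]=1/2$, we get $\theta^{\mathrm{cov}}=0$. In this example $N^e$ is independent of $P^e$, so small environments are exactly as confounded as large ones. The formula does not work by finding an unconfounded environment.

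**Environments as instruments.** Suppose the sizes and outcome mechanisms are fixed and only the propensities shift. The population version of $\hat\tau$ then regresses the cell-level change in total outcome on the cell-level change in total treatment. This is an instrumental variable estimator. Theorem 4 shows that the same statistic remains valid when the environment also shifts the confounder, which violates the usual instrumental conditions.

## 6 Discussion and future work

We have shown that invariance of either the treatment or the outcome identifies the ATE even when the invariance holds only conditionally on hidden variables. To our knowledge, this is the first guarantee of this either-or kind that allows a hidden common cause of the two nodes.

The main limitation is Assumption 3. It has testable consequences: for example, the distributions $P_Z^e(\cdot\mid H=g)$ must be independent across $g$. It cannot be verified, however, since strata that always move in proportion look like a single stratum. In addition, Theorem 3 shows that the unweighted ATE requires many environments when $\alpha$ is large. Our lower bound matches the exponent rather than the exact rate, and we give no rate for the unweighted ATE when sizes are unobserved. These questions, and an empirical evaluation, remain open.

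# Appendices

## A Methodology

### A.1 Discussion of Assumptions 3 and 4

Consider a model with a binary outcome and no covariates. Suppose stratum $j$ has constant $\pi\in(\eta,1-\eta)$, $\mu_1\in(0,1)$ and $\mu_0$. For small $\delta>0$, replace a part of it of size $w$ by two strata of size $w/2$. Give them propensities $\pi\pm\delta$, treated means $\mu_1\pm\delta/(\pi\pm\delta)$ and control mean $\mu_0$.

This leaves $\Lambda^e$ unchanged and lowers $N^e\theta^e$ by $w\delta^2/(\pi^2-\delta^2)$.

The choice $w=W_j^e$ preserves Assumptions 1, 2 and 4, so Assumption 3 cannot be dropped. If instead $W_j^e\ge w$ for a constant $w>0$, the construction preserves Assumptions 1–3. Hence, without Assumption 4, identification fails at every model in which such a stratum has size bounded away from zero.

### A.2 Proof of Theorem 1

Fix an arm $t$ and omit it from the notation. With $p_j=P^e(T=t\mid U=j)$, define
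$$a_j=W_jp_j,\qquad b_j=W_j(1-p_j),\qquad c_j=a_j\mu_j,\qquad m_j=b_j\mu_j .$$
These are functions of $\Lambda_j$, and their sums over $j$ are $A,B,C,M$. Assumption 1 gives
$$N\,\mathbb E_{P^e}[Y^{\mathrm{do}(T=t)}]=C+M,\qquad 0\le M\le B\le N\le A/\eta.\tag{2}$$

Fix a bounded measurable $f\ge0$ and write $\Lambda(f)=\int f\,d\Lambda$. Let $\mathbb P_s$, $\mathbb E_s$ and $\operatorname{Cov}_s$ refer to the law of the environment reweighted by $e^{-\Lambda(f)-sA}$. For $f=0$, this is the reweighting of Section 4.1. Let $\operatorname{Cov}_{s,j}$ refer to the law $\mathbb P_s$ reweighted further by $W_j$. We discard strata with $W_j=0$ almost surely.

**Lemma 1.** *Under Assumptions 1 and 3, for every $S\ge0$,*
$$\mathbb E_0M=\int_0^S\operatorname{Cov}_s(B,C)\,ds+\mathbb E_SM+\int_0^SR(s)\,ds,$$
*where $R(s)=\sum_j(\mathbb E_sW_j)^2\operatorname{Cov}_{s,j}(p_j,\mu_j)$.*

*Proof.* The weight factorizes as $\prod_je^{-\Lambda_j(f)-sa_j}$, so the $\Lambda_j$ remain independent under $\mathbb P_s$. All summands are nonnegative and $\mathbb E_sN^2<\infty$, so covariances can be expanded term by term. Since $a_jm_j=b_jc_j$,
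$$\operatorname{Cov}_s(A,M)-\operatorname{Cov}_s(B,C)=\sum_j\big(\mathbb E_sb_j\,\mathbb E_sc_j-\mathbb E_sa_j\,\mathbb E_sm_j\big).$$
Substitute $b_j=W_j-a_j$ and $m_j=W_j\mu_j-c_j$. The $j$th term becomes
$$\mathbb E_sW_j\,\mathbb E_s[W_jp_j\mu_j]-\mathbb E_s[W_jp_j]\,\mathbb E_s[W_j\mu_j],$$
which is the $j$th term of $R(s)$. Finally, differentiation under the expectation gives $\frac d{ds}\mathbb E_sM=-\operatorname{Cov}_s(A,M)$. Integrating over $[0,S]$ proves the lemma. ∎

**Part 1.** By Assumption 2, either $p_j$ or $\mu_j$ is constant for each $j$. Hence $R=0$, which with (2) proves (1).

Let $L(s)=\mathbb E_0e^{-sA}$. The function $\mathbb E_sA=-(\log L)'(s)$ is nonincreasing, because its derivative is minus a variance. For every $\delta>0$, it follows that
$$\mathbb E_SA\le-\frac{\log L(S)}S\le\delta-\frac{\log\mathbb P_0(A\le\delta)}S .$$
The probability is positive by Assumption 4, since $\mathbb P_0$ is equivalent to $\mathbb P$. Thus $\mathbb E_SA\to0$, and (2) gives $\mathbb E_SM\to0$. We conclude that
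$$\mathbb E\big[Me^{-\Lambda(f)}\big]=\mathbb E\big[e^{-\Lambda(f)}\big]\int_0^\infty\operatorname{Cov}_s(B,C)\,ds.\tag{3}$$
Taking $f=0$ in both arms and using (2) yields $\theta=\theta^{\mathrm{cov}}$.

**Part 2.** The right side of (3) depends only on the law of $\Lambda$. As $f$ varies, the left side is the Laplace functional of the finite measure $F\mapsto\mathbb E[M\mathbf 1\{\Lambda\in F\}]$. Simple functions $f$ give the Laplace transforms of its finite-dimensional marginals, so this measure is identified. Its density with respect to the law of $\Lambda$ is $\mathbb E[M\mid\Lambda]$. By (2),
$$\mathbb E[\theta^e\mid\Lambda]=\frac{C_1-C_0+\mathbb E[M_1\mid\Lambda]-\mathbb E[M_0\mid\Lambda]}N$$
is identified.

**Part 3.** Take two models with the same law of $P_Z^e$, and mark the second with primes. For $g=1,2,3$, let $S_g=\Lambda(H=g)$ and $V_g=P_Z^e(\cdot\mid H=g)$. Each stratum lies in one level of $H$, so the three pairs $(S_g,V_g)$ are independent. Put $\varphi_g(u)=\mathbb ES_g^{iu}$.

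The ratios $S_1/S_3$ and $S_2/S_3$ are functions of $P_Z^e$. Therefore $\varphi_1(u)\varphi_2(v)\varphi_3(-u-v)$ is the same in both models. Near zero, the quotients $r_g=\varphi_g'/\varphi_g$ are continuous and satisfy
$$r_1(u)\,r_2(v)\,r_3(-u-v)=1 .$$
Setting one argument to zero gives $r_1(u)=r_2(u)=1/r_3(-u)$, and hence $r_1(u+v)=r_1(u)r_1(v)$. Since $r_1(-u)=\overline{r_1(u)}$, there is a real $c$ such that $r_g(u)=e^{icu}$ near zero for all $g$.

Multiply all sizes in the second model by $e^{-c}$. This changes none of $P^e$, $\theta^e$ and $\theta$, and now $\varphi'_g=\varphi_g$ near zero.

For $k\ne g$ and measurable $F$, the quantity
$$\mathbb E\big[\mathbf 1\{V_g\in F\}(S_g/S_k)^{iu}\big]=\mathbb E\big[\mathbf 1\{V_g\in F\}S_g^{iu}\big]\,\varphi_k(-u)$$
is also the same in both models. Thus the two versions of $z\mapsto\mathbb E[\mathbf 1\{V_g\in F\}S_g^z]$ agree on a segment of the imaginary axis. Both are analytic on $0<\operatorname{Re}z<1$ and continuous on its closure, because $\mathbb ES_g<\infty$. By Schwarz reflection and the identity theorem, they agree on the whole closed strip.

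Fourier uniqueness now shows that $(S_g,V_g)$ has the same law in both models. By independence, so does $\Lambda=\sum_gS_gV_g$. Parts 1 and 2 and the tower property finish the proof. ∎

**Extension to continuous confounders.** Suppose each environment also contains the points of an independent Poisson process. Each point is a stratum with its own size and mechanisms, satisfying Assumption 1. Under $\mathbb P_s$ these points still form an independent Poisson process, with some intensity $\lambda_s$. The covariance of two Poisson sums is the integral of the product of their summands (Kingman, 1993, Chapter 3). These strata therefore contribute $\int(am-bc)\,d\lambda_s=0$ to $R(s)$, and the rest of the proof is unchanged. Taking a Gamma process shows that Theorem 1 holds when the mechanisms are shared and the distribution of $U$ is drawn from a Dirichlet process on any Polish space.

**Extension to environment-wide outcome shifts.** Suppose every stratum satisfies Assumption 2(a), the sizes are independent, and the outcome mechanisms are independent of the sizes. Replacing each $\mu^e_{tj}$ by its mean changes neither $\theta$ nor $\theta^{\mathrm{cov}}$. Part 1 therefore holds under arbitrary dependence between the outcome shifts of different strata.

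### A.3 Proof of Theorem 2

Rescale so that $\mathbb EN=1$, and take $f=0$. Let $\varepsilon$ be the supremum in the theorem. A variable with range of length $\ell$ has variance at most $\ell^2/4$, so $|\operatorname{Cov}_{s,j}(p_j,\mu_j)|\le\varepsilon/4$. Also $\mathbb E_sA\le\min(1,\alpha/s)$. By (2),
$$\int_0^\infty|R(s)|\,ds\le\frac\varepsilon4\int_0^\infty(\mathbb E_sN)^2\,ds\le\frac{\varepsilon}{4\eta^2}\int_0^\infty\min(1,\alpha/s)^2\,ds=\frac{\alpha\varepsilon}{2\eta^2}.$$
Moreover, $\mathbb E_SM\le\alpha/(\eta S)\to0$. Applying Lemma 1 to both arms gives the upper bound.

For the converse, take a binary outcome that is zero under control. The first model has two strata with independent Gamma sizes of shape $\alpha/2$ and rate $\alpha$. Their propensities are $(1\pm\varepsilon_T)/2$ and their treated means are $(1\pm\varepsilon_Y)/2$. The second model has one stratum, with size $N$, propensity $A_1/N$ and treated mean $C_1/A_1$.

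Both models have the same $\Lambda$, have $\alpha^*=\alpha$, and satisfy the oscillation bounds. With $q=W_1/N$, their values of $\theta^e$ differ by
$$\frac{q(1-q)\varepsilon_T\varepsilon_Y}{A_1/N}\ge q(1-q)\varepsilon_T\varepsilon_Y .$$
The variable $q$ is Beta$(\alpha/2,\alpha/2)$ and independent of $N$. Hence $\mathbb E[Nq(1-q)]=\alpha/(4(\alpha+1))$. ∎

## B Estimation

### B.1 Proof of the upper bound in Theorem 3

Fix an arm, take $f=0$, and write $\bar s=1+s$. Integrating $-(\log L)'(s)\le\min(1,\alpha/s)$ gives
$$L(s)\gtrsim\bar s^{-\alpha},\qquad L(s/2)\le2^\alpha L(s).$$
For $s\ge1$, use $(sA)^re^{-sA}\lesssim e^{-sA/2}$ and $N\le A/\eta$. For $s\le1$, use $\mathbb EN^4\le\kappa$. Together these give a constant $h=h(\alpha,\eta,\kappa)$ such that
$$\mathbb E_sN^r\le h\,\bar s^{-r},\qquad r=1,\dots,4.\tag{4}$$
In particular, $|\Gamma(s)|\le h\bar s^{-2}$.

Given $\Lambda$, the two arms are independent Poisson samples. If $\nu$ is Poisson with mean $\lambda$ and $z\in[0,1]$, then
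$$\mathbb Ez^\nu=e^{-\lambda(1-z)},\qquad\mathbb E[\nu z^{\nu-1}]=\lambda e^{-\lambda(1-z)},\qquad\mathbb E[\nu^2z^{2\nu-2}]\le(\lambda^2+\lambda)e^{-\lambda(1-z)}.$$
Taking $\lambda=nA$ and $z=1-s/n$, and using $0\le y\le\nu$, we obtain
$$\mathbb E[\xi_{kl}\mid\Lambda]=B^kC^le^{-sA},\qquad\mathbb E[\xi_{kl}^2\mid\Lambda]\le(N^2+N/n)^{k+l}e^{-sA}.$$
Since $1/n\le2/\bar s$, (4) implies $\mathbb E\xi_{kl}^2\lesssim L(s)\,\bar s^{-2(k+l)}$.

Define $\hat x_{kl}=\bar s^{k+l}\hat L_{kl}(s)/L(s)$ and $x_{kl}=\mathbb E\hat x_{kl}$. Then $x_{00}=1$, and all $x_{kl}$ are uniformly bounded. The error $D=\max_{k,l}|\hat x_{kl}-x_{kl}|$ satisfies $\mathbb ED\lesssim(KL(s))^{-1/2}$. Moreover,
$$\bar s^2\Gamma(s)=x_{11}/x_{00}-x_{10}x_{01}/x_{00}^2,$$
and before clipping, $\bar s^2\hat\Gamma(s)$ is the same function of $\hat x$.

This function is Lipschitz on the region $D\le1/2$, and clipping cannot increase the error. When $D>1/2$, clipping bounds $\bar s^2|\hat\Gamma-\Gamma|$ by $2h\le4hD$. Hence
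$$\mathbb E|\hat\Gamma(s)-\Gamma(s)|\lesssim K^{-1/2}\,\bar s^{\,\alpha/2-2}.$$

The error of $\hat C_t$ is $O(K^{-1/2})$. By (1), truncating the integral at $S$ costs at most $\alpha/(\eta S)$ per arm. Therefore
$$\mathbb E|\hat\theta-\theta|\lesssim K^{-1/2}\Big(1+\int_0^S(1+s)^{\alpha/2-2}\,ds\Big)+\frac1S .$$
Substituting $S=\min(n,K^{1/\gamma})$ gives the stated bound. ∎

### B.2 Proof of the lower bounds in Theorem 3

We use Le Cam's two-point bound. If the data distributions under two models are within total variation $1/2$, every estimator has risk at least $|\theta^+-\theta^-|/4$ under one of them. It suffices to treat large $K$. Throughout, the outcome is binary and is zero under control.

For the bound $K^{-1/2}$, take one stratum with propensity $1/2$ and a Gamma size of shape and rate $\alpha$. Its fourth moment is $\kappa_\alpha$. Let $\mu_1^e$ be an independent Bernoulli variable with mean $1/2\pm cK^{-1/2}$. For a small constant $c$, the two-point bound applies.

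For the second bound, we hide a small perturbation behind many Gamma strata. Increasing $\beta$ only strengthens the claim. We may therefore assume $\beta=\alpha'(m-2)/m$, where $m\ge3$, $\alpha'<\alpha$ and $\kappa_{\alpha'}<\kappa$. Fix an integer $k>\max(\beta,1)$.

**Step 1: the two models.** Consider the open cone
$$\mathcal C=\{(a,b,c):\ \eta(a+b)<a<(1-\eta)(a+b),\ 0<c<a\}.$$
A random nonnegative multiple of a fixed $v\in\mathcal C$ describes a stratum that satisfies both invariances. The coordinates are its treated size, control size and treated outcome total. Its missing total is the same multiple of $F(v)=bc/a$. The sum of these vectors over strata determines $\Lambda$.

Choose $q_1,\dots,q_m\in\mathcal C$ with $a+b=1$, any three of them linearly independent. Let $Q=\sum_j\zeta_jq_j$, where the $\zeta_j$ are independent Gamma variables of shape $\alpha'/m$ and rate $\alpha'$.

The function $F$ is not a polynomial on $\mathcal C$. By linear algebra, there are finitely many $v_i\in\mathcal C$ and real $w_i$ such that
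$$\sum_iw_i\,p(v_i)=0\ \text{ for all polynomials $p$ of degree below }k,\qquad\sum_iw_iF(v_i)\ne0 .$$
Scale the weights so that $\sum_i|w_i|\le\alpha-\alpha'$. Let $V^\pm=\sum_i\nu_i^\pm v_i$, where the $\nu_i^\pm$ are Poisson with means $\max(\pm w_i,0)$, independent of each other and of $Q$. The vectors $V^+$ and $V^-$ have equal cumulants of all orders below $k$, and hence equal moments of those orders.

The two models are $Q+\varepsilon V^\pm$, divided by their common mean size $1+O(\varepsilon)$. Each Gamma stratum contributes at most $\alpha'/m$ to $s\,\mathbb E_{t,s}A_t$. Each Poisson stratum contributes at most $|w_i|\sup_{x\ge0}xe^{-x}\le|w_i|$. As $\varepsilon\to0$, the fourth moment of the size tends to $\kappa_{\alpha'}$. Thus both models lie in $\mathcal M$ for small $\varepsilon$, and
$$|\theta^+-\theta^-|=\frac{\varepsilon\,|\sum_iw_iF(v_i)|}{1+O(\varepsilon)}\asymp\varepsilon .$$

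**Step 2: smoothness of $Q$.** The characteristic function of $Q$ is
$$\chi(u)=\prod_{j=1}^m\big(1-i\langle q_j,u\rangle/\alpha'\big)^{-\alpha'/m}.$$
Take a smooth compactly supported $\phi$ that equals one near the origin, and put $\psi(u)=\phi(u)-\phi(2u)$. Let $g_0$ have Fourier transform $\chi\phi$. For $l\ge1$, let $g_l$ have Fourier transform $\chi(u)\psi(2^{-l}u)$. We claim that
$$\|g_l\|_1\lesssim2^{-l\beta}.\tag{5}$$

At any $u\ne0$, at most two of the forms $\langle q_j,u\rangle$ vanish. By a partition of unity, $\psi$ is therefore a finite sum of smooth compactly supported functions $\psi_r$ with the following property. On the support of $\psi_r$, the forms indexed by some set $J_r$ of size $m-2$ are bounded away from zero.

After the substitution $u\mapsto2^lu$, the product of $\psi_r$ with the corresponding factors of $\chi$ is
$$2^{-l\beta}\,\psi_r(u)\prod_{j\in J_r}\big(2^{-l}-i\langle q_j,u\rangle/\alpha'\big)^{-\alpha'/m}.$$
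The function multiplying $2^{-l\beta}$ has fixed compact support, and each of its derivatives is bounded uniformly in $l$. Its inverse Fourier transform thus has bounded $L^1$ norm. Undoing the substitution preserves this norm. The two remaining factors of $\chi$ act by convolution with a probability measure, which cannot increase it. This proves (5).

In particular, $\sum_lg_l$ converges in $L^1$. Its Fourier transform is $\chi$, so it is the density of $Q$.

**Step 3: total variation.** The Fourier transform of $g_l$ is supported in a ball of radius $O(2^l)$. Bernstein's inequality therefore gives $\|\partial^rg_l\|_1\lesssim2^{lk}\|g_l\|_1$ for every multi-index $r$ of order $k$.

Expand $g_l(\cdot-\varepsilon V^\pm)$ by Taylor's formula. The terms of order below $k$ have the same expectation under both signs. Combining the remainder bound with the trivial bound $2\|g_l\|_1$ gives
$$\big\|\mathbb Eg_l(\cdot-\varepsilon V^+)-\mathbb Eg_l(\cdot-\varepsilon V^-)\big\|_1\lesssim2^{-l\beta}\min\{1,(2^l\varepsilon)^k\}.$$
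Since $k>\beta$, the sum over $l$ is $O(\varepsilon^\beta)$. The laws of $K$ environments are thus within total variation $O(K\varepsilon^\beta)$. Taking $\varepsilon=cK^{-1/\beta}$ with $c$ small completes the proof. ∎

### B.3 Proof of Theorem 4

Let $A_{tg}^e$ and $C_{tg}^e$ be the totals $A_t$ and $C_t$ restricted to cell $g$. Write $\Delta$ for the difference between the two environments, and put $\rho^e=G/N^e$. The cells are independent with bounded second moments, so $\rho^e=1+O_P(G^{-1/2})$. Multiply the numerator and denominator of $\hat\tau$ by $G/n^2$.

**Sampling error.** Condition on the two environments, and let $p_g=P^1(H=g)+P^2(H=g)$. Each summand is bounded in absolute value by $\mathbf 1\{H_i=H_k\}$ and vanishes for $i=k$. Summands with disjoint indices are independent. Each scaled sum therefore has conditional variance
$$\lesssim G^2\Big(n^{-1}\sum_gp_g^3+n^{-2}\sum_gp_g^2\Big)=O_P\big(n^{-1}+Gn^{-2}\big),$$
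because $\sum_gp_g^r=O_P(G^{1-r})$ for $r=2,3$.

The missing diagonal terms change each conditional mean by $O(Gn^{-1}\sum_gp_g^2)=O_P(1/n)$. Up to this error, the conditional means of the numerator and denominator are
$$\frac1G\sum_g\big[\Delta(\rho A_{0g})\,\Delta(\rho C_{1g})-\Delta(\rho A_{1g})\,\Delta(\rho C_{0g})\big]\quad\text{and}\quad\frac1G\sum_g\Delta(\rho A_{0g})\,\Delta(\rho A_{1g}).$$

**Environment error.** Replacing both $\rho^e$ by one changes these expressions by $O_P(G^{-1/2})$. Each is then an average of $G$ independent terms with bounded variance, so it lies within $O_P(G^{-1/2})$ of its mean.

Write $a_{1j}=W_j\pi_j$ and $a_{0j}=W_j(1-\pi_j)$. The two environments are i.i.d. and the strata are independent. Hence the denominator has mean $\frac2G\sum_j\omega_j$, and the numerator has mean
$$\frac2G\sum_j\big[\operatorname{Cov}(a_{0j},a_{1j}\mu_{1j})-\operatorname{Cov}(a_{1j},a_{0j}\mu_{0j})\big].$$

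*Case 1: $\pi_j$ is invariant.* The $j$th term equals $\pi_j(1-\pi_j)\operatorname{Cov}(W_j,W_j\tau_j)=\omega_j\tau_j$.

*Case 2: $\mu_{0j}$ and $\mu_{1j}$ are invariant.* The $j$th term equals $(\mu_{1j}-\mu_{0j})\operatorname{Cov}(a_{0j},a_{1j})=\omega_j\tau_j$.

The mean of the numerator is bounded, and that of the denominator is bounded away from zero. Taking the ratio and using $2n^{-1/2}\le G^{-1/2}+\sqrt G/n$ proves the theorem. ∎
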